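# Representing Integer Program Value Functions with Recurrent Chvátal-Gomory Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a neural network with nonnegative weights, minimum operations and round-down activations must be to represent the value function of an integer program (IP) exactly. Feed-forward networks of this kind can require superpolynomial size on a bounded domain. We show that recurrence removes this obstruction. Consider a rational IP with $m$ constraints, $n$ variables and finite optimal values. For any bounded set of feasible right-hand sides, its value function is the equilibrium output of a recurrent network with at most $n+1$ neurons and $m+3n+1$ linear pieces. The weights are computable in polynomial time, and every iterate is a feasible superadditive dual function. Reaching the equilibrium may take exponentially many steps. We also show that 1) the number of neurons is optimal up to one in the worst case, 2) on the set of all feasible right-hand sides, the worst-case number of pieces for networks with rational weights is $2^{\Theta(m+n)}$, and 3) Chvátal-Gomory cuts with $n+1$ normals, chosen in advance, find an optimal solution for every feasible integral right-hand side.

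## 1 Introduction

The value function of an integer program (IP) gives its optimal value as a function of the right-hand side. It solves the superadditive dual for all feasible right-hand sides at once, and it is the recourse function in two-stage integer programming. Blair and Jeroslow [4] proved that it is a Chvátal-Gomory (CG) function, that is, a finite expression in linear functions, nonnegative combinations, minima and round-downs. The expression can be enormous, and computational work has largely relied on tables of values instead [15].

Anh-Nguyen, Huchette and Schaefer [1] proposed reading CG functions as neural networks (NNs). Their Tree Representation Theorem approximates the value function with a network whose size is exponential in its rank. Their Block Representation Theorem gives an exact feed-forward network with nonnegative weights and round-down activations. Such a network is nondecreasing and superadditive for every choice of nonnegative weights. However, it is built from cutting-plane solutions of a possibly exponential number of IPs, and the authors identify this as the main obstacle.

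This leaves a basic question. Does every IP value function have a *small* exact network that is superadditive by construction, and can that network be found without solving any IP? For feed-forward networks the answer is negative, as a consequence of Pudlák's lower bound for cutting planes [19] (see Proposition 3). We show that, on bounded domains, the answer is positive once the neurons may feed back into one another, as in equilibrium models [2].

### 1.1 Summary of Contributions

In a *recurrent CG network*, each neuron takes the minimum of some linear functions of the input and the current state, and may round the result down. These linear functions, called *pieces*, have nonnegative rational weights and no bias. The output is read when the state has converged. Throughout, the IP has rational data, $m$ constraints, $n$ variables and finite optimal values.

**Recurrent Representation Theorem.** For every $R$, a recurrent CG network with at most $n+1$ neurons and $m+3n+1$ pieces equals the value function at every feasible right-hand side in $[-R,R]^m$. It can be constructed in time polynomial in the encoding length of the IP and $\log R$.

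The size of the network does not depend on the CG rank, the magnitude of the data, or $R$. Its equilibrium is itself the solution of an IP with one variable per neuron and one constraint per piece. Thus, on bounded domains, the Blair-Jeroslow correspondence becomes polynomial in both directions. The theorem concerns representation and does not give a fast evaluation algorithm.

**Global Representation Theorem.** On the set of all feasible right-hand sides, $2^{m+n}(m+3n+2)$ pieces always suffice. For some IPs with entries in $\{0,\pm1\}$, $2^{\Omega(m+n)}$ pieces are necessary.

Hence the restriction to bounded domains in the first theorem cannot be removed. Table 1 summarizes these bounds.

| Architecture | Bounded domain | All feasible right-hand sides |
|---|---|---|
| Feed-forward | at least $2^{n^{\Omega(1)}}$ (from [19]) | at least $2^{\Omega(m+n)}$ |
| Recurrent | at most $m+3n+1$ | $2^{\Theta(m+n)}$ |

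Table 1: Worst-case number of pieces in an exact representation.

**Fixed Normals Theorem.** Given the objective and a bound on the subdeterminants of the constraint matrix, one can compute $n+1$ integral vectors in polynomial time with the following property. For every feasible integral right-hand side, repeated CG cuts with these normals produce an optimal solution.

We are not aware of earlier results of these three kinds. The closest work is as follows.

- Hertrich and Skutella [14] give recurrent ReLU networks for the knapsack problem. These have signed weights and, when exact, pseudo-polynomial width.
- Monotone integer systems and fixed points of bound propagation are NP-hard [6, 16]. These reductions encode single instances, whereas we keep the weights fixed and let the right-hand side enter linearly.
- Lexicographic cutting-plane methods [7, 12] and small-space cutting-plane proofs [11] store few cuts, but their normals change during the run.
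- Hertrich and Loho [13] bound the size of monotone networks from below by extension complexity. Our lower bound concerns a polytope with linearly many facets, and it allows cycles.

Our construction combines lexicographic weights with the comparison of nearby objectives used in the Edmonds-Giles integrality criterion [10].

Section 2 defines the networks and constructs the lattice bases on which they rest. Sections 3, 4 and 5 prove the three theorems in order.

## 2 Structural Results

### 2.1 Preliminaries

We consider the value function

$$
z(b):=\max\{cx \mid Ax\le b,\ x\in\mathbb Z^n_+\},\tag{1}
$$

where $A\in\mathbb Z^{m\times n}$ has columns $a^1,\dots,a^n$ and $c$ is a nonzero rational row vector. We write $IP(b)$ for this problem, $z_{LP}(b)$ for the value of its linear relaxation, and $[\![n]\!]:=\{1,\dots,n\}$. Let $\mathcal D$ be the set of all $b\in\mathbb R^m$ for which $IP(b)$ is feasible. We assume that $z$ is finite on $\mathcal D$. After scaling, we may also assume that $c$ is *primitive*, that is, integral with coprime entries.

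It is convenient to write the constraints as $Bx\le\beta$, where $B=\binom{A}{-I}$ and $\beta=\binom{b}{0}$. Let $\operatorname{cone}(B)$ be the cone generated by the rows of $B$. By Farkas' lemma, $c\in\operatorname{cone}(B)$ whenever an IP with matrix $B$ and objective $c$ has an optimal solution.

We use three standard facts [8], [21, Theorems 17.1–17.3]. Let $B$ be any integral matrix with $n$ columns whose subdeterminants are at most $\Delta\ge1$ in absolute value. Let $\beta$ be integral, and suppose that $Bx\le\beta$ has an integral solution.

- **(F1)** Some integral solution has $\|x\|_\infty\le(n+1)\Delta'$, where $\Delta'$ is the largest absolute value of a subdeterminant of $[B\ \beta]$.
- **(F2)** For any linear objective, every optimal solution of the linear relaxation is within $\ell_\infty$-distance $n\Delta$ of an optimal integral solution.
- **(F3)** For any linear objective, every non-optimal integral solution is within $\ell_\infty$-distance $n\Delta$ of a strictly better integral solution.

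### 2.2 Recurrent Chvátal-Gomory Networks

**Definition 1 (Recurrent CG network).** A recurrent CG network has $N$ neurons, output weights $q\in\mathbb Q^N_+$, and finitely many pieces. Each piece $\ell$ belongs to one neuron $i(\ell)$ and is a linear function $u_\ell y+v_\ell b$ of the state $y$ and the input $b$, where $u_\ell\in\mathbb Q_+^N$ and $v_\ell\in\mathbb Q^m_+$. It is an *input piece* if $u_\ell=0$, and every neuron has at least one input piece. The activation $\sigma_i$ is either the identity or $\lfloor\cdot\rfloor$. In the latter case, $i$ is a *CG neuron*. The state evolves by

$$
y^{t+1}_i(b)=\sigma_i\Big(\min_{\ell:\ i(\ell)=i}\{u_\ell y^t(b)+v_\ell b\}\Big),\tag{2}
$$

and $y^0(b)$ is given by the same formula restricted to input pieces. The output at time $t$ is $f^t(b):=qy^t(b)$. A finite limit $y^\infty(b)$ of the states is called the *equilibrium*. The network *represents $z$ on $\mathcal B$* if, for every $b\in\mathcal B$, the equilibrium exists and $qy^\infty(b)=z(b)$.

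Every $f^t$ is a CG function with nonnegative weights. It is therefore nondecreasing, superadditive and zero at the origin. If $f^t\ge z$ on $\mathcal D$, then $f^t(a^j)\ge c_j$ for all $j$, so $f^t$ is feasible for the superadditive dual.

Feed-forward networks with rational weights, including the block networks of [1], are a special case. To obtain a redundant input piece for a neuron, erase all round-downs in its formula and keep one argument of each minimum. This at most doubles the number of pieces, and the equilibrium is reached within $N$ steps.

The equilibrium has the usual description for monotone systems (compare [9]).

**Lemma 1.** *The states $y^t(b)$ are nonincreasing in $t$. The equilibrium exists if and only if the system*

$$
y_{i(\ell)}\le u_\ell y+v_\ell b\ \text{ for every piece }\ell,\qquad y_i\in\mathbb Z\ \text{ for every CG neuron }i\tag{3}
$$

*has a solution. In that case, $y^\infty(b)$ is its componentwise greatest solution.*

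*Proof.* We have $y^1\le y^0$, and the update (2) is monotone, so the states are nonincreasing. By induction on $t$, every solution $y$ of (3) satisfies $y\le y^t$. Hence a solution forces a finite limit, which dominates it. Conversely, a finite limit satisfies (3), because $y^{t+1}_{i(\ell)}\le u_\ell y^t+v_\ell b$ for all $t$ and a limit of integers is an integer. □

**Example 1.** Consider $z(b)=\max\{5x_1+x_2\mid 3x_1+x_2\le b,\ x\in\mathbb Z^2_+\}$ and the network

$$
\begin{aligned}
y_0&\leftarrow\big\lfloor\min\{\tfrac{14}{3}b,\ \tfrac52y_1+\tfrac12b,\ 3y_1,\ \tfrac{14}{9}y_2\}\big\rfloor,\\
y_1&\leftarrow\big\lfloor\min\{\tfrac53b,\ \tfrac5{14}y_0\}\big\rfloor,\\
y_2&\leftarrow\big\lfloor\min\{3b,\ \tfrac35y_0+\tfrac15b\}\big\rfloor,
\end{aligned}
$$

with output $y_1$. The neurons $y_1$ and $y_2$ bound $5x_1+x_2$ and $9x_1+2x_2$ from above, and $y_0$ bounds their sum. For $b=2$, the successive states $(y_0,y_1,y_2)$ are

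$$
(9,3,6),\quad(8,3,5),\quad(7,2,5),\quad(6,2,4).
$$

The last state is the equilibrium, and all three bounds are attained by the optimal solution $x=(0,2)$.

The vectors $(5,1)$ and $(9,2)$ in this example form a basis of $\mathbb Z^2$ and point in almost the same direction. Next, we construct such bases in general.

### 2.3 Nearly Parallel Lattice Bases

**Lemma 2.** *Let $c\in\mathbb Z^d$ be primitive, and let $\delta,\eta\in(0,1]$ be rational. In polynomial time, one can find a basis $g_1,\dots,g_d$ of $\mathbb Z^d$ with $g_1=c$, rational numbers $\theta_i\ge0$, and rational vectors $h_i$ such that*

$$
g_i=\theta_iw+\eta h_i,\qquad\|h_i-c\|_1\le\delta\qquad\forall i\in[\![d]\!],\tag{4}
$$

*where $w:=\sum_ig_i$. Moreover, $\tau:=1-\sum_i\theta_i$ is positive, and*

$$
\tau w=\eta\sum_{i}h_i.\tag{5}
$$

*Proof.* Using the Hermite normal form, extend $c$ to a basis $c^1=c,c^2,\dots,c^d$ of $\mathbb Z^d$. Let $C:=\max_j\|c^j\|_1$ and $K:=\lceil4dC/(\eta\delta)\rceil$. Define

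$$
g_i:=\sum_{j\le i}K^{i-j}c^j\quad(i<d),\qquad w:=\sum_{j\le d}K^{d-j}c^j,\qquad g_d:=w-\sum_{i<d}g_i.
$$

The change from $(c^j)$ to $(g_i)$ is integral and triangular with unit diagonal. Hence the $g_i$ form a basis, and $g_1=c$.

Put $\hat w:=w/K^{d-1}$, so that $\|\hat w-c\|_1\le2C/K$. Let $\alpha_i:=K^{i-1}$ for $i<d$ and $\alpha_d:=K^{d-1}-\sum_{i<d}\alpha_i$. Every $\alpha_i$ is at least $1$. The vectors $r_i:=g_i-\alpha_i\hat w$ sum to zero, and $r_i=-\sum_{j>i}K^{i-j}c^j$ for $i<d$. Therefore $\|r_i\|_1\le2dC/K$ for all $i$.

Now set

$$
h_i:=\hat w+r_i/\eta,\qquad\theta_i:=(\alpha_i-\eta)/K^{d-1}.
$$

Then $g_i=\theta_iw+\eta h_i$ and $\|h_i-c\|_1\le4dC/(\eta K)\le\delta$. Also, $\tau=d\eta/K^{d-1}>0$. Summing (4) over $i$ gives (5). □

Upper bounds on the $g_ix$ always add up to an upper bound on $wx$. The next lemma gives the reverse inequality for integral bounds.

**Lemma 3.** *In the setting of Lemma 2, suppose that integers $y_0,\dots,y_d$, real numbers $H_1,\dots,H_d$, and a point $x^\circ$ satisfy*

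$$
y_i\le\theta_iy_0+\eta H_i\quad\forall i\in[\![d]\!],\qquad y_0\ge wx^\circ,\qquad\eta\sum_i(H_i-h_ix^\circ)<1.
$$

*Then $y_1+\dots+y_d\le y_0$.*

*Proof.* By (5),

$$
\sum_{i=1}^dy_i-y_0\le\eta\sum_iH_i-\tau y_0\le\eta\sum_iH_i-\tau wx^\circ=\eta\sum_i(H_i-h_ix^\circ)<1.
$$

The left-hand side is an integer. □

We will need every objective close to $c$ to be bounded. The following reduction ensures this.

**Lemma 4.** *Let $B$ be integral and let $c\in\operatorname{cone}(B)$ be primitive. In polynomial time, by deleting rows, changing variables unimodularly, and deleting variables that no longer occur, one can arrange that $c$ is primitive and lies in the interior of $\operatorname{cone}(B)$. For every $\beta$, these operations preserve $\max\{cx\mid Bx\le\beta,\ x\text{ integral}\}$ and the slacks of the remaining rows.*

*Proof.* Let $F:=\{x\mid Bx\le0,\ cx\ge0\}$, and let $J$ be the set of rows that vanish on $F$. It can be found by linear programming. Write $c=vB$ with $v\ge0$. On $F$ we have $0\le cx=vBx\le0$, so $v$ is supported on $J$.

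There is an integral $x^+\in F$ with $B_kx^+<0$ for all $k\notin J$. Adding a large multiple of $x^+$ to a point makes it satisfy the rows outside $J$, and changes neither $B_Jx$ nor $cx$. We may therefore delete those rows.

If $B_Jx\le0$ and $cx\ge0$, then $x+tx^+\in F$ for large $t$, and hence $B_Jx=0$. Change variables unimodularly so that $\ker B_J$ is spanned by the last coordinate vectors. These variables occur in neither $B_J$ nor $c$, so we delete them. The vector $c$ remains primitive. No nonzero $x$ now satisfies $Bx\le0\le cx$. By separation, $c$ lies in the interior of $\operatorname{cone}(B)$. □

## 3 Recurrent Representation Theorem of the IP Value Function

We first construct a network that is exact whenever some feasible point has bounded slacks.

**Proposition 1.** *Let $B\in\mathbb Z^{r\times n}$, let $c\in\operatorname{cone}(B)$ be primitive, and let $\rho$ be a positive integer. Write $\zeta(\beta):=\max\{cx\mid Bx\le\beta,\ x\in\mathbb Z^n\}$. In polynomial time, one can construct a recurrent CG network with input $\beta\in\mathbb R^r$, at most $n+1$ neurons, all of them CG neurons, and at most $r+2n+1$ pieces, such that:*

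*(i) If $Bx\le\beta$ has an integral solution, then the equilibrium is reached in finitely many steps, and $f^t(\beta)\ge\zeta(\beta)$ for all $t$.*

*(ii) If some $x^\circ\in\mathbb Z^n$ satisfies $0\le\beta-Bx^\circ\le\rho\mathbf 1$, then the equilibrium output is $\zeta(\beta)$.*

*Proof.* By Lemma 4, we may assume that there are $d\le n$ variables and that $c$ is interior to $\operatorname{cone}(B)$. By linear programming, find $\delta\in(0,1]$ and nonnegative multipliers that express each of the $2d$ vectors $c\pm\delta e_j$ in terms of the rows of $B$. Let $\Gamma\ge1$ bound the $\ell_1$-norms of these multipliers. By taking convex combinations, every $h$ with $\|h-c\|_1\le\delta$ can be written as $vB$ with $v\ge0$ and $\|v\|_1\le\Gamma$.

Apply Lemma 2 with this $\delta$ and with $\eta:=1/(2d\Gamma\rho)$. Write $h_i=v_iB$ with $v_i\ge0$ and $\|v_i\|_1\le\Gamma$. Let $v_0:=(\eta/\tau)\sum_{i=1}^dv_i$, so that $v_0B=w$ by (5).

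Let $G$ be the unimodular matrix with rows $g_1,\dots,g_d$. Choose a rational $\epsilon>0$ with $\epsilon\|B_kG^{-1}\|_\infty\le1$ for every row $B_k$, and put

$$
u_k:=\mathbf 1^T-\epsilon B_kG^{-1}\ge0.
$$

The network has neurons $y_0,y_1,\dots,y_d$ and output $y_1$. With $\bar y:=(y_1,\dots,y_d)^T$, its updates are

$$
y_0\leftarrow\Big\lfloor\min\Big\{v_0\beta,\ \min_k\{u_k\bar y+\epsilon\beta_k\}\Big\}\Big\rfloor,\tag{6a}
$$

$$
y_i\leftarrow\big\lfloor\min\{(\theta_iv_0+\eta v_i)\beta,\ \ \theta_iy_0+\eta v_i\beta\}\big\rfloor\qquad\forall i\in[\![d]\!].\tag{6b}
$$

All weights are nonnegative and computable in polynomial time. There are at most $r+2d+1$ pieces. By the definition of $u_k$,

$$
u_k\bar y+\epsilon\beta_k=\sum_{i=1}^dy_i+\epsilon\big(\beta_k-B_kG^{-1}\bar y\big).\tag{7}
$$

To prove (i), let $x$ be an integral solution of $Bx\le\beta$, and set $y_0=wx$ and $\bar y=Gx$. Then $y_0=v_0Bx\le v_0\beta$. Since $y_0=\sum_{i\ge1}y_i$, equation (7) gives $y_0\le u_k\bar y+\epsilon\beta_k$. By (4),

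$$
y_i=\theta_iy_0+\eta v_iBx\le\theta_iy_0+\eta v_i\beta\le(\theta_iv_0+\eta v_i)\beta.
$$

Thus $(wx,Gx)$ solves (3), and by Lemma 1 every state dominates it. The states are integral, nonincreasing and bounded below, so they become constant. Also, $y_1^t\ge g_1x=cx$. This proves (i).

To prove (ii), let $y$ be the equilibrium. We have just seen that $y_0\ge wx^\circ$. With $H_i:=v_i\beta$, we have $y_i\le\theta_iy_0+\eta H_i$ and

$$
\eta\sum_{i=1}^d(H_i-h_ix^\circ)=\eta\sum_{i=1}^dv_i(\beta-Bx^\circ)\le\eta d\Gamma\rho=\tfrac12.
$$

Let $x^*:=G^{-1}\bar y$, which is integral. Lemma 3, (6a) and (7) give

$$
\sum_{i=1}^dy_i\ \le\ y_0\ \le\ \sum_{i=1}^dy_i+\epsilon(\beta_k-B_kx^*)\qquad\text{for every row }k.
$$

Hence $x^*$ is feasible, and $y_1=cx^*\le\zeta(\beta)$. Together with (i), this proves (ii). □

**Theorem 1 (Recurrent Representation).** *Let $z$ be as in (1), and let $R$ be a positive integer. There is a recurrent CG network with at most $n+1$ neurons and at most $m+3n+1$ pieces that represents $z$ on $\mathcal D\cap[-R,R]^m$. It can be constructed in time polynomial in the encoding length of $(A,c)$ and $\log R$. It reaches its equilibrium in finitely many steps for every $b\in\mathcal D$, and every iterate $f^t$ is feasible for the superadditive dual.*

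*Proof.* Let $b\in\mathcal D\cap[-R,R]^m$. The problems $IP(b)$ and $IP(\lfloor b\rfloor)$ have the same feasible points. Let $a\ge R$ be an integer that bounds the absolute values of the entries of $B$. By (F1), some feasible $x^\circ$ satisfies

$$
\|x^\circ\|_\infty\le X:=(n+1)\,(n+1)!\,a^{n+1}.
$$

Its slacks are at most $\rho:=a+naX$, a number of polynomial encoding length that does not depend on $b$. Apply Proposition 1 with this $\rho$, and substitute $\beta=\binom b0$. Part (ii) gives exactness. Part (i) gives finite convergence and $f^t\ge z$ on $\mathcal D$, which implies dual feasibility. □

The theorem covers non-integral right-hand sides, so the network also reproduces the discontinuities of $z$ exactly.

We now show that two features of the construction are necessary. The first is the number of CG neurons. The proof is the midpoint argument of Lubin, Vielma and Zadik [17].

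**Proposition 2.** *Let $A=2I$ and $c=\mathbf 1^T$, so that $z(b)=\sum_j\lfloor b_j/2\rfloor$. Every recurrent CG network that represents $z$ on $\{0,1,2\}^n$ has at least $n$ CG neurons.*

*Proof.* With fewer than $n$ CG neurons, two distinct inputs $b,b'\in\{0,2\}^n$ have equilibria that agree modulo $2$ on all CG neurons. The average of these equilibria solves (3) for the input $(b+b')/2$. By Lemma 1, the output there is at least $(z(b)+z(b'))/2$. This is strictly larger than $z((b+b')/2)$. □

The second feature is a long recurrence. We use Pudlák's theorem [19]. It gives systems $Cx\le b^*$, $x\ge0$, in $n$ variables, with polynomially many rows and polynomially bounded integral entries, that have no integral solution. Every cutting-plane refutation of these systems has $2^{n^{\Omega(1)}}$ steps, whatever the size of its coefficients.

**Proposition 3.** *There are IPs of encoding length polynomial in $n$, and radii $R$ polynomial in $n$, with the following property. If a recurrent CG network with $N$ neurons satisfies $f^t=z$ on $\mathbb Z^m\cap[-R,R]^m$, then $N(t+1)\ge2^{n^{\Omega(1)}}$. In particular, feed-forward networks need $2^{n^{\Omega(1)}}$ neurons.*

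*Proof.* Let $A=[C\ \ {-\mathbf 1}]$ and $c=(0,\dots,0,-1)$, and let $R$ bound the absolute values of the entries of $A$ and $b^*$. Then $\mathcal D=\mathbb R^m$ and $z(b^*)\le-1$.

For each neuron $i$ and each $s\le t$, we derive

$$
\sum_jy_i^s(a^j)\,x_j\le y_i^s(b^*)
$$

from $Ax\le b^*$ and $x\ge0$, by induction on $s$. Take a piece that attains the minimum defining $y_i^s(b^*)$. Use its weights to combine the rows of $Ax\le b^*$ with the inequalities for time $s-1$, if any. Round down if $i$ is a CG neuron, and then lower coefficients as needed using $x\ge0$.

Combining the inequalities for time $t$ with the weights $q$ gives $\sum_jz(a^j)x_j\le-1$. Here $z(a^j)\ge0$ for every column of $C$. Setting the last variable to zero throughout therefore refutes Pudlák's system in $(t+1)\operatorname{poly}(N,n)$ steps. For a feed-forward network, take $t=N$. □

## 4 Global Representation Theorem of the IP Value Function

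The weights in Theorem 1 depend on $R$. We now determine the worst-case size of one network that is exact on all of $\mathcal D$.

**Theorem 2 (Global Representation).**

*(i) Every value function (1) is represented on $\mathcal D$ by a recurrent CG network with at most $2^{m+n}(m+3n+2)$ pieces.*

*(ii) There is an infinite family of IPs (1), with $A$ and $c$ having entries in $\{0,\pm1\}$ and with $\mathcal D=\mathbb R^m$, such that every recurrent CG network representing $z$ on $\mathbb Z^m$ has $2^{\Omega(m+n)}$ pieces.*

*Proof of (i).* Let $a$ and $\Delta$ bound the absolute values of the entries and of the subdeterminants of $B$, respectively. Put $\rho:=n^2a\Delta$. For every set $J$ of rows with $c\in\operatorname{cone}(B_J)$, build the network of Proposition 1 for $(B_J,c,\rho)$. We call it block $J$.

Add one output neuron that takes the minimum of all block outputs and of an input piece $pb$, where $p\ge0$ and $pA\ge c$. There are fewer than $2^{m+n}$ blocks, which gives the stated number of pieces.

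Let $b\in\mathcal D$. Each block treats a relaxation of $IP(b)$, so it converges to an output of at least $z(b)$. Also, $pb\ge z(b)$.

Let $x^*$ be optimal for $IP(b)$, and let $J$ be the set of rows whose slack at $x^*$ is at most $\rho$. Every point within $\ell_\infty$-distance $n\Delta$ of $x^*$ satisfies the other rows. By (F3), applied to $B_Jx\le\lfloor\beta_J\rfloor$, the point $x^*$ is therefore still optimal when only the rows in $J$ are kept. In particular, $c\in\operatorname{cone}(B_J)$. By Proposition 1(ii) with $x^\circ=x^*$, block $J$ outputs $z(b)$. □

The rest of this section proves part (ii).

### 4.1 Cliques in the Dual Polytope

Let $\Pi:=\{p\in\mathbb R^m_+\mid pA\ge c\}$ be the feasible region of the linear programming dual. If $\Pi$ is bounded, then a theorem of the alternative gives $x\ge0$ with $Ax<0$, and so $\mathcal D=\mathbb R^m$.

The next proposition draws on several older ideas. Bondarenko [5] used the clique number of a polytope to bound a class of search algorithms, and Schnorr [20] proved an analogous bound for monotone arithmetic circuits. Step 2 below is Veinott's description of the extreme points of Leontief systems [24]. The triangle argument in Step 3 comes from the theory of indecomposable polytopes [22], which Bakaev et al. [3] applied to the depth of monotone networks.

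**Proposition 4.** *Suppose that $\Pi$ is bounded and has a set $\mathcal K$ of at least two pairwise adjacent vertices. Then every recurrent CG network that represents $z$ on $\mathbb Z^m$ has at least $|\mathcal K|$ pieces.*

*Proof.* **Step 1: removing the round-downs.** For $b\in\mathbb Z^m$, let $\bar f(b)$ be the maximum of $qy$ over the linear relaxation of (3). This linear program is feasible by Lemma 1, and it is bounded because of the input pieces.

Choose a positive integer $\kappa$ that clears the denominators of a rational optimal solution of this program and of one for the relaxation of $IP(b)$. By Lemma 1, the equilibrium output at $\kappa b$ is $\kappa\bar f(b)$. Since $z(\kappa b)=\kappa z_{LP}(b)$, we obtain $\bar f(b)=z_{LP}(b)$.

Define

$$
\Omega:=\Big\{\mu\ge0\ \Big|\ \sum_\ell\mu_\ell(e_{i(\ell)}-u_\ell)=q\Big\},\qquad L(\mu):=\sum_\ell\mu_\ell v_\ell.
$$

By linear programming duality, $\min_{\mu\in\Omega}L(\mu)b=\min_{p\in\Pi}pb$ for every $b\in\mathbb Z^m$. Both $L(\Omega)$ and $\Pi$ are rational polyhedra, so $L(\Omega)=\Pi$.

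**Step 2: lifting each vertex.** For each $p\in\mathcal K$, the preimage of $p$ is a nonempty face of $\Omega$. Choose a vertex $\mu^p$ of this face. We say that $p$ *uses* the piece $\ell$ if $\mu^p_\ell>0$. Let $S_p$ be the set of neurons that own a piece used by $p$.

For $j\notin S_p$, the $j$-th equation of $\Omega$ reads $-\sum_\ell\mu_\ell^pu_{\ell j}=q_j$. Hence $q_j=0$, and $u_{\ell j}=0$ for every piece used by $p$. The vectors $e_{i(\ell)}-u_\ell$ of the used pieces are thus supported on $S_p$. They are linearly independent because $\mu^p$ is a vertex. Consequently, $p$ uses exactly one piece of each neuron in $S_p$.

Let $U_p$ and $V_p$ have as rows the vectors $u_\ell$ (restricted to $S_p$) and $v_\ell$ of these pieces. Then $I-U_p$ is nonsingular. Viewed as a vector indexed by $S_p$, $\mu^p$ is positive and satisfies $\mu^pU_p\le\mu^p$. The spectral radius of $U_p$ is therefore at most $1$. By the Perron-Frobenius theorem it is an eigenvalue, so it is less than $1$. Hence $(I-U_p)^{-1}\ge0$.

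For $i\in S_p$, let $\mu^{p,i}$ be row $i$ of $(I-U_p)^{-1}$, regarded as a vector on all pieces that is zero on the unused ones. Then

$$
\mu^{p,i}\ge0,\qquad\sum_\ell\mu_\ell^{p,i}(e_{i(\ell)}-u_\ell)=e_i.
$$

Put $P_i(p):=L(\mu^{p,i})$, which is row $i$ of $(I-U_p)^{-1}V_p$. If $\ell$ is the piece that $p$ uses at $i$, then

$$
P_i(p)=v_\ell+\sum_{j\in S_p}u_{\ell j}P_j(p),\qquad p=\sum_{j\in S_p}q_jP_j(p).\tag{8}
$$

**Step 3: comparing vertices.** Let $p\ne p'$ be in $\mathcal K$, let $i\in S_p\cap S_{p'}$, and put $\xi:=P_i(p')-P_i(p)$. For small $\epsilon>0$, both

$$
\mu^p+\epsilon(\mu^{p',i}-\mu^{p,i})\qquad\text{and}\qquad\mu^{p'}-\epsilon(\mu^{p',i}-\mu^{p,i})
$$

lie in $\Omega$. Hence $p+\epsilon\xi$ and $p'-\epsilon\xi$ lie in $\Pi$. Their midpoint lies on the edge $[p,p']$, which is a face, so both points lie on that edge. Thus $\xi=\lambda_i(p,p')(p'-p)$ for a scalar $\lambda_i(p,p')=\lambda_i(p',p)$.

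Suppose that $i\in S_{p''}$ for a third vertex $p''\in\mathcal K$. Then

$$
\lambda_i(p,p')(p'-p)+\lambda_i(p',p'')(p''-p')=\lambda_i(p,p'')(p''-p).
$$

Three vertices of a polytope are not collinear, so the three scalars are equal. It follows that each neuron $i$ lying in at least two of the sets $S_p$ has a single scalar $\lambda_i$ such that

$$
P_i(p')-P_i(p)=\lambda_i(p'-p)\qquad\text{whenever }i\in S_p\cap S_{p'}.\tag{9}
$$

**Step 4: every vertex has a piece of its own.** Suppose that every piece used by some $p\in\mathcal K$ is also used by another member of $\mathcal K$. Then $\lambda_i$ is defined for all $i\in S_p$.

Fix $i\in S_p$. Let $\ell$ be the piece that $p$ uses at $i$, and let $p'\ne p$ also use $\ell$. By Step 2, $u_\ell$ is supported on $S_p\cap S_{p'}$. Subtracting the first identity of (8) for $p$ from that for $p'$, and applying (9), gives

$$
\lambda_i=\sum_{j\in S_p}u_{\ell j}\lambda_j.
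$$

Thus $(I-U_p)\lambda=0$, and so $\lambda_i=0$ for all $i\in S_p$. Now take any $p'\ne p$ in $\mathcal K$. The vector $q$ is supported on $S_p\cap S_{p'}$, so the second identity of (8), together with (9), gives $p'=p$. This is a contradiction.

Hence each member of $\mathcal K$ uses a piece that no other member uses. □

The proof never uses the sign of the input weights $v_\ell$, and it places no restriction on the magnitude of the weights or on the number of steps.

### 4.2 A Dual Polytope with an Exponential Clique

We use the existence of asymptotically good low-density parity-check codes [23]. There are constants $\gamma>0$ and $d_0$ such that, for infinitely many $k$, some linear code $\mathcal C\subseteq\{0,1\}^k$ has at least $2^{\gamma k}$ words and minimum distance at least $\gamma k$. Moreover, $\mathcal C$ is defined by at most $k$ parity checks, each involving at most $d_0$ coordinates.

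**Lemma 5.** *For such a code, there is a graph on $[\![k]\!]$ with $O(k)$ edges and no isolated vertex in which the coordinates where any two distinct codewords differ induce a connected subgraph.*

*Proof.* First, join any two coordinates that occur in a common check.

Next, add $O(k)$ edges so that any two disjoint sets of size at least $\gamma k$ are joined by an edge. To see that this is possible, draw $\lceil2k/\gamma^2\rceil$ independent uniform pairs of coordinates. They miss a fixed pair of such sets with probability at most $e^{-2k}$, and there are at most $3^k$ pairs of disjoint sets. Finally, discard loops and add a path through all vertices.

Two distinct codewords differ on the support of a nonzero codeword. Each check meets at most one connected component of this support. Hence each component is itself the support of a nonzero codeword and has size at least $\gamma k$. Two components would be joined by an edge, so there is only one. □

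*Proof of Theorem 2(ii).* Let $E$ be the edge set from Lemma 5. We use the linear relaxation of the Boolean quadric polytope of this graph, whose adjacency properties go back to Padberg [18]. It has nonnegative variables $p_i$ for $i\in[\![k]\!]$ and $p_e^{00},p_e^{01},p_e^{10},p_e^{11}$ for $e\in E$. For each edge $e=(i,j)$, it has the equations

$$
p_e^{00}+p_e^{01}+p_e^{10}+p_e^{11}=1,\qquad p_e^{10}+p_e^{11}=p_i,\qquad p_e^{01}+p_e^{11}=p_j.
$$

Writing each equation as two inequalities puts this polytope in the form $\Pi=\{p\ge0\mid pA\ge c\}$. The entries of $A$ and $c$ lie in $\{0,\pm1\}$, and both $m=k+4|E|$ and $n=6|E|$ are $O(k)$. Since $\Pi$ is a nonempty subset of $[0,1]^m$, the corresponding value function is finite on $\mathcal D=\mathbb R^m$.

Each $s\in\{0,1\}^k$ gives a $0/1$ point $p(s)\in\Pi$, in which $p_i=s_i$ and $p_e^{s_is_j}=1$. This point is a vertex.

Let $s$ and $s'$ be distinct codewords. Consider the face of $\Pi$ obtained by setting to zero every variable that vanishes at both $p(s)$ and $p(s')$. At a point of this face, an edge on which $s$ and $s'$ agree has all its mass on their common pattern. Any other edge $e$ has mass $1-t_e$ on the pattern of $s$ and mass $t_e$ on that of $s'$.

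If $s_i\ne s'_i$, then $t_e=|p_i-s_i|$ for every edge $e$ at $i$. By Lemma 5, all the numbers $t_e$ are equal. The face is therefore the segment $[p(s),p(s')]$.

Thus the codewords give at least $2^{\gamma k}=2^{\Omega(m+n)}$ pairwise adjacent vertices, and Proposition 4 completes the proof. □

## 5 Fixed Normals Theorem

Each neuron in (6) maintains the right-hand side of one inequality with a fixed normal. If these right-hand sides are updated by linear programming instead of fixed multipliers, then $n+1$ normals find an optimal solution with no bound on $b$.

Given integral vectors $g_0,\dots,g_n$, define $Q^0:=\{x\in\mathbb R^n_+\mid Ax\le b\}$ and

$$
y_i^t:=\Big\lfloor\max_{x\in Q^t}g_ix\Big\rfloor,\qquad Q^{t+1}:=\{x\in Q^t\mid g_ix\le y_i^t,\ i=0,\dots,n\}.\tag{10}
$$

Every new inequality is a CG cut. It replaces the previous cut with the same normal, so the linear program never has more than $n+1$ added rows.

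**Theorem 3 (Fixed Normals).** *Given $c$ and an integer $\Delta\ge1$, one can compute in polynomial time a basis $g_1,\dots,g_n$ of $\mathbb Z^n$ such that the following holds with $g_0:=g_1+\dots+g_n$. Let $A$ be any integral matrix whose subdeterminants are at most $\Delta$ in absolute value, and let $b$ be any integral vector for which $IP(b)$ has an optimal solution. Then the sequence (10) stabilizes after finitely many steps at a polyhedron $Q$. The maximizer of $g_0x$ over $Q$ is unique, and it is an optimal solution of $IP(b)$.*

*Proof.* Let $M:=2n\Delta+1$, and let $\tilde c$ be the primitive positive multiple of

$$
M^nc-(M^{n-1},\dots,M,1).
$$

If $\xi\ne0$ is integral and $\|\xi\|_\infty\le n\Delta$, then $0<|\sum_jM^{n-j}\xi_j|<M^n$. Hence $\tilde c\xi\ne0$, and $c\xi>0$ implies $\tilde c\xi>0$. By (F3), every feasible integral point that is optimal for $\tilde c$ is also optimal for $c$.

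Apply Lemma 2 to $\tilde c$ with

$$
\delta:=1/\Delta,\qquad\eta:=1/\big(2n^2\Delta(\|\tilde c\|_1+1)\big).
$$

This gives the basis, and $g_0=w$.

Now fix $A$ and $b$. Since $x\ge0$ on $Q^0$, the objective $\tilde c$ is bounded above there. Let $\bar x$ be an optimal vertex. By Cramer's rule, the cone of feasible directions at $\bar x$ is generated by nonzero integral vectors $\xi$ with $\|\xi\|_\infty\le\Delta$. Each satisfies $\tilde c\xi\le-1$, and so

$$
h_i\xi\le-1+\delta\Delta=0.
$$

Thus $\bar x$ maximizes every $h_i$ over $Q^0$. Put $H_i:=h_i\bar x$. By (4) and (5), all the maxima in (10) are finite.

By (F2), there is a feasible integral point $x^\circ$ with $\|\bar x-x^\circ\|_\infty\le n\Delta$. It satisfies

$$
\eta\sum_{i=1}^n(H_i-h_ix^\circ)\le\eta n(\|\tilde c\|_1+1)n\Delta=\tfrac12.
$$

Every $Q^t$ contains all feasible integral points. The integers $y_i^t$ are therefore nonincreasing and bounded below, so the sequence stabilizes at some $Q$. There, each $y_i:=\max_{x\in Q}g_ix$ is an integer.

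By (4), $y_i\le\theta_iy_0+\eta H_i$ for $i\in[\![n]\!]$, and $y_0\ge wx^\circ$. Lemma 3 gives $\sum_{i\ge1}y_i\le y_0$. If $x^*$ maximizes $g_0x$ over $Q$, then

$$
y_0=\sum_{i=1}^ng_ix^*\le\sum_{i=1}^ny_i\le y_0.
$$

Hence $g_ix^*=y_i$ for all $i$. Since $g_1,\dots,g_n$ form a lattice basis, $x^*$ is unique and integral. It maximizes $g_1=\tilde c$ over $Q$, so it is optimal for $IP(b)$. □

In the coordinates $g_1x,\dots,g_nx$, procedure (10) only tightens and rounds the upper bounds on the $n$ variables and on their sum. Thus, after one unimodular change of variables, bound tightening of this kind solves the IP for every feasible integral right-hand side.

## 6 Conclusion and Future Research

We have shown that, on any bounded set of feasible right-hand sides, a finite rational IP value function has an exact, explicit network of polynomial size whose iterates are all superadditive dual functions. In the worst case, recurrence is necessary, at most one CG neuron can be saved, and exactness on the whole domain requires exponentially many pieces.

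Our construction does not try to minimize the number of steps. Proposition 3 shows that size and steps cannot both be polynomial in general, but the best trade-off between them remains open. It is also open whether $n$ CG neurons always suffice on bounded domains, and whether the small recurrent networks constructed here can be learned efficiently from samples.

## References

[1] T. Anh-Nguyen, J. Huchette, and A. J. Schaefer. Representing integer program value functions with neural networks. Preprint, Optimization Online, 2024.

[2] S. Bai, J. Z. Kolter, and V. Koltun. Deep equilibrium models. *Advances in Neural Information Processing Systems*, 32, 2019.

[3] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. Preprint, 2025.

[4] C. E. Blair and R. G. Jeroslow. The value function of an integer program. *Mathematical Programming*, 23:237–273, 1982.

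[5] V. A. Bondarenko. Nonpolynomial lower bound for the complexity of the traveling salesman problem in one class of algorithms. *Automation and Remote Control*, 44, 1983.

[6] L. Bordeaux, G. Katsirelos, N. Narodytska, and M. Y. Vardi. The complexity of integer bound propagation. *Journal of Artificial Intelligence Research*, 40:657–676, 2011.

[7] M. Conforti, M. De Santis, M. Di Summa, and F. Rinaldi. Scanning integer points with lex-inequalities: A finite cutting plane algorithm for integer programming with linear objective. *4OR*, 19:531–548, 2021.

[8] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

[9] R. W. Cottle and A. F. Veinott, Jr. Polyhedral sets having a least element. *Mathematical Programming*, 3:238–249, 1972.

[10] J. Edmonds and R. Giles. A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics*, 1:185–204, 1977.

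[11] N. Galesi, P. Pudlák, and N. Thapen. The space complexity of cutting planes refutations. In *30th Conference on Computational Complexity*, 2015.

[12] R. E. Gomory. An algorithm for integer solutions to linear programs. In *Recent Advances in Mathematical Programming*, pages 269–302. McGraw-Hill, 1963.

[13] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. *arXiv:2411.03006*, 2024.

[14] C. Hertrich and M. Skutella. Provably good solutions to the knapsack problem via neural networks of bounded size. *INFORMS Journal on Computing*, 35, 2023.

[15] N. Kong, A. J. Schaefer, and B. Hunsaker. Two-stage integer programs with stochastic right-hand sides: A superadditive dual approach. *Mathematical Programming*, 108:275–296, 2006.

[16] J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM Journal on Computing*, 14:196–209, 1985.

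[17] M. Lubin, J. P. Vielma, and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research*, 47:720–749, 2022.

[18] M. Padberg. The Boolean quadric polytope: Some characteristics, facets and relatives. *Mathematical Programming*, 45:139–172, 1989.

[19] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62:981–998, 1997.

[20] C. P. Schnorr. A lower bound on the number of additions in monotone computations. *Theoretical Computer Science*, 2:305–315, 1976.

[21] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[22] G. C. Shephard. Decomposable convex polyhedra. *Mathematika*, 10:89–95, 1963.

[23] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42:1710–1722, 1996.

[24] A. F. Veinott, Jr. Extreme points of Leontief substitution systems. *Linear Algebra and its Applications*, 1:181–194, 1968.
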